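\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{proposition}[definition]{Proposition}

\newcommand{\V}{\mathcal{V}}
\newcommand{\FNL}{\mathrm{FNL}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\EXPTIME}{\textit{EXPTIME}}
\newcommand{\If}{\mathbf{if}\ }
\newcommand{\Then}{\ \mathbf{then}\ }
\newcommand{\Else}{\ \mathbf{else}\ }
\newcommand{\Main}{\mathsf{Main}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\Prev}{\mathsf{Prev}}
\newcommand{\Find}{\mathsf{Find}}
\newcommand{\In}{\mathsf{In}}

\title{Complexity of Nonassociative Lambek Calculus\\ with quantum logics and other nondistributive logics}
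\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Nonassociative Lambek Calculus can be merged with the logic of any nontrivial variety $\V$ of bounded lattices or ortholattices. The finitary consequence relation of the merged logic is known to be decidable for distributive lattices and for Boolean algebras, and undecidable for the variety of all lattices. We settle the problem for all varieties of orthomodular lattices: the relation is decidable if and only if $\V$ is locally finite and has a decidable equational theory. Without negation this criterion fails. One lattice of width three generates a variety which is not locally finite, and for which the relation is decidable but not primitive recursive. Another lattice of width three makes the relation undecidable for every lattice variety containing it. If $\V$ is generated by a finite algebra, the relation is \EXPTIME-complete.
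\end{abstract}

\section{Introduction and preliminaries}

The Nonassociative Lambek Calculus (NL) of \cite{lambek} has a product $\otimes$, two divisions $\backslash$ and $/$, and no structural rules. We admit the constant $1$, so the models are as follows.

\begin{definition}
A \emph{unital residuated groupoid} is a poset with binary operations $\otimes,\backslash,/$ and an element $1$ such that, for all $a,b,c$, we have $1\otimes a=a=a\otimes 1$ and
\[
a\otimes b\leq c\quad\text{iff}\quad b\leq a\backslash c\quad\text{iff}\quad a\leq c/b .
\]
\end{definition}

By the \emph{consequence relation} of a logic we always mean derivability from finite sets of assumptions. For NL it is decidable in polynomial time \cite{buszko2005}. After adding conjunction and disjunction, the answer depends on the laws they obey. With the lattice laws alone we get the logic FNL, whose consequence relation is undecidable by a theorem of Chvalovsk\'y \cite{chvalovsky}. With the laws of distributive lattices (DFNL) or Boolean algebras (BFNL) it is decidable \cite{bf,buszko2011,hh}. Shkatov and Van Alten \cite{shkatov} place DFNL in \EXPTIME{} and prove the matching lower bound for the language without $1$. P\l{}aczek \cite{placzek} decides BFNL in time $2^{O(n^3)}$ and leaves open the lower bounds with $1$.

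These results raise a general question: which property of the additive logic makes its merge with NL decidable? We study this question for varieties of lattices, with or without negation.

\begin{definition}
An \emph{ortholattice} is a bounded lattice with an order-reversing involution $\neg$ such that $a\wedge\neg a=\bot$. It is \emph{orthomodular} if $a\leq b$ implies $b=a\vee(b\wedge\neg a)$.
\end{definition}

Boolean algebras are the distributive ortholattices. The nontrivial varieties of orthomodular lattices correspond to the logics between quantum logic and classical logic.

\emph{Throughout, $\V$ is a nontrivial variety of bounded lattices or of ortholattices.} It is \emph{locally finite} if its finitely generated members are finite.

\begin{definition}
A \emph{residuated $\V$-algebra} is a member of $\V$ with additional operations $\otimes,\backslash,/,1$ which make it a unital residuated groupoid under the lattice order. We denote the logic of these algebras by $\FNL(\V)$. It has the \emph{strong finite model property} (SFMP) if every sequent not derivable from a finite set $\Phi$ fails in a finite model of $\Phi$.
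\end{definition}

Thus FNL, DFNL and BFNL are all of the form $\FNL(\V)$. Our main theorem answers the question for every orthomodular logic.

\begin{theorem}\label{main}
Let $\V$ be a nontrivial variety of orthomodular lattices.
\begin{enumerate}[(i)]
\item $\FNL(\V)$ has the SFMP if and only if $\V$ is locally finite.
\item The consequence relation of $\FNL(\V)$ is decidable if and only if $\V$ is locally finite and has a decidable equational theory.
\end{enumerate}
If $\V$ is finitely axiomatizable, then decidability of the consequence relation, the SFMP and local finiteness are all equivalent.
\end{theorem}

So a single infinite finitely generated algebra in $\V$, of whatever shape, is enough for undecidability. The equational theory of all orthomodular lattices was recently shown to be undecidable \cite{oml}, but our theorem applies equally to decidable logics. For example, the logic of subspaces of $\mathbb{C}^d$ is decidable for each $d$ \cite{dunn}, while its merge with NL has a decidable consequence relation only for $d\leq 2$ (Corollary~\ref{hilbert}).

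Without negation the boundary lies elsewhere. The \emph{width} of a lattice is the greatest size of an antichain in it.

\begin{theorem}\label{width}
There are bounded lattices $\mathbf H$ and $\mathbf H^*$ of width three with the following properties.
\begin{enumerate}[(i)]
\item The variety $\mathcal H$ generated by $\mathbf H$ is not locally finite. The logic $\FNL(\mathcal H)$ has the SFMP, and its consequence relation is decidable but not primitive recursive.
\item For every variety $\V$ of bounded lattices containing $\mathbf H^*$, the consequence relation of $\FNL(\V)$ is undecidable.
\end{enumerate}
\end{theorem}

Finally, exponential time does not depend on distributivity.

\begin{theorem}\label{exp}
If $\V$ is generated by a finite nontrivial lattice or ortholattice, then the consequence relation of $\FNL(\V)$ is \EXPTIME-complete. It is decidable in time $2^{O(n)}$ on inputs of size $n$.
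\end{theorem}

In particular, this covers DFNL and BFNL with the constant $1$.

Several of our tools come from earlier work. In the locally finite case, the construction of finite models is essentially that of \cite{bf,buszko2011,hh}; we extend it beyond local finiteness. The algorithm for Theorem~\ref{exp} combines elimination, as in \cite{shkatov,placzek}, with two-sorted frames in the style of \cite{gehrke}. A product with a fixed variable serves as a modality also in \cite{linma}, and zero tests by side branches of a proof go back to \cite{lmss}. The recursive enumeration of a finitely generated algebra in Section~\ref{sec-oml} is a version of Urzyczyn's \emph{natural chain} from the theory of program schemes; see \cite{hkt}. The lattice $\mathbf H$ is a form of the herringbone \cite{rrs}. For Birkhoff's subdirect representation theorem and J\'onsson's lemma see \cite{burris}.

Section~\ref{sec-seq} gives a sequent system, and Section~\ref{sec-mod} two constructions of models. Section~\ref{sec-mach} encodes counter machines and recursive programs by assumptions. The last three sections prove the three theorems.

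\section{Sequent system}\label{sec-seq}

Formulas are built from variables by $\otimes,\backslash,/,1$ and the \emph{additive} operations, that is, the operations of $\V$. A structured antecedent can always be replaced by a formula, so we use only sequents $A\Rightarrow B$.

The axioms are $1\otimes A\Rightarrow A$ and $A\otimes 1\Rightarrow A$, their converses, and all substitution instances of inequalities valid in $\V$. The rules are as follows:
\[
\frac{A\Rightarrow B\quad B\Rightarrow C}{A\Rightarrow C}\qquad
\frac{A\Rightarrow C\quad B\Rightarrow C}{A\vee B\Rightarrow C}\qquad
\frac{A\Rightarrow B\quad A\Rightarrow C}{A\Rightarrow B\wedge C}
\]
\[
\frac{A\otimes B\Rightarrow C}{B\Rightarrow A\backslash C}\qquad
\frac{A\otimes B\Rightarrow C}{A\Rightarrow C/B}\qquad
\frac{A\Rightarrow B}{\neg B\Rightarrow\neg A}
\]
The rules for divisions may be used in both directions. The last rule is present only for ortholattices.

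We write $\Phi\vdash A\Rightarrow B$ for derivability from the assumptions $\Phi$, which are not closed under substitution. A \emph{model} is a residuated $\V$-algebra with a valuation $\mu$, and $A\Rightarrow B$ is true in it if $\mu(A)\leq\mu(B)$. By the Lindenbaum--Tarski construction, $\Phi\vdash A\Rightarrow B$ iff $A\Rightarrow B$ is true in all models of $\Phi$. So we may establish derivability by reasoning in an arbitrary model.

A \emph{lattice term} is built from variables by $\wedge,\vee,\bot,\top$, without negation.

\begin{lemma}\label{diamond}
Let $e$ be an element of a residuated $\V$-algebra and put $\Diamond a=e\otimes a$. If $p$ is a lattice term and $\Diamond a_i\leq b_i$ for all $i$, then $\Diamond p(a_1,\dots,a_n)\leq p(b_1,\dots,b_n)$.
\end{lemma}

\begin{proof}
By residuation, $\Diamond$ preserves $\vee$ and $\bot$. Hence it is monotone and $\Diamond(a\wedge b)\leq\Diamond a\wedge\Diamond b$. Now use induction on $p$.
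\end{proof}

\section{Residuated algebras}\label{sec-mod}

\subsection{Frames}

Reserve variables $e_1,\dots,e_m$ and write $\Diamond_iA$ for $e_i\otimes A$. A \emph{modal formula} is built from the remaining variables by the $\Diamond_i$ and the additive operations. A \emph{modal sequent} is a sequent $A\Rightarrow B$ of modal formulas in which $A$ contains neither $\top$ nor $\neg$.

\begin{definition}
A \emph{frame} over $\mathbf L\in\V$ consists of a nonempty set $W$, partial maps $\pi_1,\dots,\pi_m$ from $W$ to $W$, and a function $W\to L$ for each nonreserved variable. Every modal formula then denotes a function $W\to L$. The additive operations act pointwise, and $(\Diamond_iA)(w)=A(\pi_iw)$, with value $\bot$ if $\pi_iw$ is undefined. A modal sequent $A\Rightarrow B$ \emph{holds} in the frame if $A(w)\leq B(w)$ for all $w$.
\end{definition}

The next lemma does not assume that $\mathbf L$ is complete.

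\begin{lemma}\label{frame}
For every frame over $\mathbf L\in\V$ there is a model, with a commutative product, in which a modal sequent is true if and only if it holds in the frame.
\end{lemma}

\begin{proof}
We may assume that all $\pi_i$ are injective. Indeed, replace $W$ by the set of pairs $(w,\lambda)$, where $\lambda$ is a word over $\{1,\dots,m\}$. Put $\pi_i(w,\lambda)=(\pi_iw,\lambda i)$, and give each variable at $(w,\lambda)$ its old value at $w$. Then every modal formula keeps its old values.

For $u\in L^W$ let $h_iu=u\circ\pi_i$, with value $\bot$ outside the domain of $\pi_i$. Let $(g_iu)(\pi_iw)=u(w)$, with value $\top$ outside the range of $\pi_i$. Let $h_0$ and $g_0$ be the identity. Then $h_iv\leq u$ iff $v\leq g_iu$.

Since $\V$ is nontrivial, it contains the two-element algebra, and so it contains $\mathbf L^W\times\mathcal P(\{0,\dots,m\})$. On this algebra define
\[
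(u,X)\otimes(v,Y)=\Big(\bigvee_{i\in X}h_iv\vee\bigvee_{j\in Y}h_ju,\ X*Y\Big),
\]
where $X*Y=\{j\in Y:0\in X\}\cup\{i\in X:0\in Y\}$. This product is commutative and has the unit $(\bot,\{0\})$. Its residual is
\[
(u,X)\backslash(v,Z)=\Big(\bigwedge_{i\in X}g_iv,\ \{j: h_ju\leq v\text{ and }X*\{j\}\subseteq Z\}\Big).
\]
Put $\mu(e_i)=(\bot,\{i\})$, and $\mu(p)=(p,\emptyset)$ for the other variables. The first coordinate of $\mu(e_i)\otimes(v,Y)$ is $h_iv$, and the second is empty if $Y$ is empty. By induction, the first coordinate of $\mu(A)$ is the function denoted by the modal formula $A$. The second coordinate is empty if $A$ contains neither $\top$ nor $\neg$. The lemma follows.
\end{proof}

\begin{corollary}\label{conservative}
If the consequence relation of $\FNL(\V)$ is decidable, then so is the equational theory of $\V$.
\end{corollary}

\begin{proof}
By the construction above, each member of $\V$ is a direct factor of the additive reduct of a residuated $\V$-algebra. Hence an additive sequent is provable iff it is valid in $\V$.
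\end{proof}

\subsection{Finite models}

\begin{definition}
A homomorphism $\varphi$ \emph{isolates} an element $b$ if $\varphi a=\varphi b$ implies $a=b$. We call $\V$ \emph{separable} if every element of every finitely generated member of $\V$ is isolated by a homomorphism onto a finite algebra.
\end{definition}

Every locally finite variety is separable.

\begin{theorem}\label{sfmp}
If $\V$ is separable, then $\FNL(\V)$ has the SFMP.
\end{theorem}

\begin{proof}
Take a model of a finite set $\Phi$ in which a given sequent fails. Let $B$ consist of $1$ and the values of all subformulas involved. Let $\mathbf D\in\V$ be generated by $B$ under the additive operations. Taking a product of finitely many homomorphisms, we get a homomorphism $\varphi$ of $\mathbf D$ onto a finite algebra $\mathbf K$ which isolates all elements of $B$. For $p\in B$ and $a\in D$, by considering $a\wedge p$ and $a\vee p$, we obtain
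\begin{equation}\label{reflect}
\varphi p\leq\varphi a\text{ implies }p\leq a,\qquad \varphi a\leq\varphi p\text{ implies }a\leq p.
\end{equation}

Call $(a,b,c)\in D^3$ a \emph{witness} for $(x,y,z)\in K^3$ if
\[
x\leq\varphi a,\qquad y\leq\varphi b,\qquad \varphi c\leq z,\qquad a\otimes b\leq c.
\]
Fix $x,y$. The elements $z$ for which $(x,y,z)$ has a witness form a nonempty upset. This upset is closed under meets, since we can take coordinatewise meets of witnesses. Let $x\circ y$ be its least element.

The operation $\circ$ is monotone, and $(\top,\bot,\bot)$ shows that $x\circ\bot=\bot$. If $(a,b,c)$ and $(a',b',c')$ are witnesses for $(x,y,z)$ and $(x,y',z)$, then $(a\wedge a',b\vee b',c\vee c')$ is a witness for $(x,y\vee y',z)$. So $\circ$ preserves finite joins in the second argument, and likewise in the first. Since $K$ is finite, $\circ$ has both residuals.

It remains to check that $\varphi$ preserves the multiplicative operations on $B$. Each case uses \eqref{reflect}.
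\begin{itemize}
\item We have $\varphi1\circ\varphi b\leq\varphi b$, by the witness $(1,b,b)$. If $(a,b,c)$ is a witness for $(\varphi1,y,z)$, then $1\leq a$, so $b\leq c$ and $y\leq z$. Hence $\varphi1$ is a left unit. Similarly it is a right unit.
\item Let $p,q,p\otimes q\in B$. Clearly $\varphi p\circ\varphi q\leq\varphi(p\otimes q)$. If $(a,b,c)$ is a witness for $(\varphi p,\varphi q,z)$, then $p\otimes q\leq a\otimes b\leq c$, so $\varphi(p\otimes q)\leq z$.
\item Let $p,q,p\backslash q\in B$. Clearly $\varphi p\circ\varphi(p\backslash q)\leq\varphi q$. If $(a,b,c)$ is a witness for $(\varphi p,y,\varphi q)$, then $p\otimes b\leq c\leq q$, so $y\leq\varphi(p\backslash q)$. The other division is symmetric.
\end{itemize}
By \eqref{reflect}, $\varphi$ also reflects the order on $B$. So we have a finite model of $\Phi$ in which the given sequent fails.
\end{proof}

\begin{corollary}\label{locfin}
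Let $\V$ be locally finite. If $\V$ has a decidable equational theory, in particular if it is finitely axiomatizable, then the consequence relation of $\FNL(\V)$ is decidable.
\end{corollary}

\begin{proof}
We can compute each finitely generated free algebra of $\V$, by listing terms until the list is closed under the operations modulo $\V$. If the input has $n$ subformulas, the algebra $\mathbf K$ above is a quotient of the free algebra on $n+1$ generators. So there are finitely many models to inspect. If $\V$ is finitely axiomatizable, then its identities and its finite members are recursively enumerable. By local finiteness, this decides the equational theory.
\end{proof}

\section{Machines and programs}\label{sec-mach}

\subsection{Counters}

A \emph{machine} has finitely many states, a final state $q_f$, and $\ell$ counters with values in $\N$. Its transitions have the forms $(q,\mathrm{inc}_i,q')$, $(q,\mathrm{dec}_i,q')$ and $(q,\mathrm{zero}_i,q')$. The first adds one to counter $i$. The second subtracts one and requires a positive value. The third requires the value $0$. A configuration $(q,\bar k)$ is \emph{accepting} if some run leads from it to $(q_f,\bar0)$. There is a machine whose set of accepting configurations is undecidable \cite{minsky}.

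A \emph{polynomial} of $\mathbf L$ is a lattice term with parameters from $L$.

\begin{definition}
A \emph{counter} in $\mathbf L$ consists of elements $t\not\leq f$, tuples $a_0,a_1,\ldots\in L^n$, an $n$-tuple $\sigma$ of $n$-ary polynomials, and $n$-ary polynomials $\alpha,\beta$ such that:
\begin{enumerate}[(C1)]
\item $\sigma(a_{k+1})=a_k$ for all $k$;
\item $\alpha(a_0)\leq f$, and $t\leq\alpha(a_k)$ for $k\geq1$;
\item $t\leq\beta(a_0)$, and $\beta(a_k)\leq f$ for $k\geq1$.
\end{enumerate}
\end{definition}

We read $t$ and $f$ as true and false. Then $\sigma$ is the predecessor, $\alpha$ tests for a positive value, and $\beta$ tests for zero. No successor polynomial is required, because an assumption $\Diamond\sigma(x)\Rightarrow x$ lets us undo the substitution $\sigma$.

\begin{theorem}\label{counter}
Suppose that some $\mathbf L\in\V$ has a counter. Then some finite set of assumptions has an undecidable set of consequences in $\FNL(\V)$, and $\FNL(\V)$ lacks the SFMP.
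\end{theorem}

\begin{proof}
Append all parameters and constants to the tuples $a_k$, as coordinates fixed by $\sigma$. Then $\sigma,\alpha,\beta$ are built from variables by $\wedge$ and $\vee$.

Given a machine, take a variable $z$ and a variable $r_q$ for each state. For each counter $i$ take a tuple $x_i$ of variables and two modalities $\Diamond_i^+,\Diamond_i^-$. Define
\[
\tau_0(x)=\alpha(x),\qquad \tau_{k+1}(x)=\beta(x)\vee\tau_k(\sigma(x)),\qquad
C_{\bar k}=z\vee\tau_{k_1}(x_1)\vee\dots\vee\tau_{k_\ell}(x_\ell).
\]
Let $\Phi$ consist of the following modal sequents. Sequents between tuples are read coordinatewise.
\[
\begin{array}{lll}
\text{(A1)}&\Diamond_i^\pm z\Rightarrow z,\quad \Diamond_i^\pm x_j\Rightarrow x_j&\text{for }j\neq i,\\[2pt]
\text{(A2)}&\Diamond_i^+\sigma(x_i)\Rightarrow x_i,\quad \Diamond_i^+\beta(x_i)\Rightarrow z,\quad \Diamond_i^-x_i\Rightarrow\sigma(x_i),&\\[2pt]
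\text{(A3)}&r_q\Rightarrow\Diamond_i^+r_{q'}&\text{for }(q,\mathrm{inc}_i,q'),\\[2pt]
\text{(A4)}&r_q\Rightarrow\Diamond_i^-r_{q'}\vee\beta(x_i)&\text{for }(q,\mathrm{dec}_i,q'),\\[2pt]
\text{(A5)}&r_q\Rightarrow r_{q'}\vee\alpha(x_i)&\text{for }(q,\mathrm{zero}_i,q'),\\[2pt]
\text{(A6)}&r_{q_f}\Rightarrow C_{\bar0}.&
\end{array}
\]
We show that $\Phi\vdash r_q\Rightarrow C_{\bar k}$ if and only if $(q,\bar k)$ is accepting. Let $\epsilon_i$ be the $i$-th unit vector.

Consider a model of $\Phi$. By (A1), (A2) and Lemma~\ref{diamond}, for $j\neq i$ we have
\[
\Diamond_i^+\tau_{k+1}(x_i)\leq z\vee\tau_k(x_i),\qquad
\Diamond_i^-\tau_k(x_i)\leq\tau_k(\sigma(x_i)),\qquad
\Diamond_i^\pm\tau_k(x_j)\leq\tau_k(x_j).
\]
Hence $\Diamond_i^+C_{\bar k+\epsilon_i}\leq C_{\bar k}$ and $\Diamond_i^-C_{\bar k}\vee\beta(x_i)\leq C_{\bar k+\epsilon_i}$. Moreover $\alpha(x_i)\leq C_{\bar k}$ if $k_i=0$. By (A3)--(A6) and induction on the length of a run, $r_q\leq C_{\bar k}$ for every accepting $(q,\bar k)$.

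For the converse we define a frame over $\mathbf L$ with $W=\N^\ell$. Let $\Diamond_i^\pm$ correspond to the map $\bar k\mapsto\bar k\pm\epsilon_i$, undefined where it leaves $W$. At $\bar k$, let $z$ have the value $f$ and let $x_i$ have the value $a_{k_i}$. Let $r_q$ have the value $\bot$ if $(q,\bar k)$ is accepting, and $t$ otherwise.

Then (A1) is clear, and (A2) follows from (C1) and (C3). For (A3)--(A5), suppose that $(q,\bar k)$ is not accepting. If the transition can be executed, its target is not accepting, so the disjunct containing $r_{q'}$ has the value $t$. If it cannot be executed, the other disjunct is above $t$, by (C2) or (C3). Finally, (A6) holds at $\bar0$ because $(q_f,\bar0)$ is accepting, and elsewhere by (C2).

By induction, $\tau_k(a_k)\leq f$ for all $k$. So $C_{\bar k}$ has the value $f$ at $\bar k$. If $(q,\bar k)$ is not accepting, then $r_q\Rightarrow C_{\bar k}$ fails in the frame, and by Lemma~\ref{frame} it is not derivable. This proves the equivalence, and hence undecidability.

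The first half of the argument is valid in all models of FNL. So the SFMP would imply that $(q,\bar k)$ is not accepting iff $r_q\Rightarrow C_{\bar k}$ fails in some finite FNL-model of $\Phi$. Then the accepting and the nonaccepting configurations would both be recursively enumerable, which is impossible.
\end{proof}

\begin{example}\label{plane}
Consider the ortholattice of subspaces of $\mathbb Q^3$. Write $\langle x,y,z\rangle$ for the span of $(x,y,z)$, and let $P,Q$ be the planes $y=z$ and $y=0$. Put $a_k=\langle k,0,1\rangle$, $t=\langle1,0,0\rangle$, $f=\bot$, and
\begin{gather*}
\sigma(u)=(((u\vee\langle0,1,0\rangle)\wedge P)\vee\langle1,1,0\rangle)\wedge Q,\\
\alpha(u)=(u\vee a_0)\wedge t,\qquad\beta(u)=((u\wedge a_0)\vee a_1)\wedge t.
\end{gather*}
This is a counter. So Theorem~\ref{counter} applies to every variety containing this algebra, for instance to all ortholattices.
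\end{example}

\subsection{Recursive programs}

An arbitrary infinite finitely generated algebra comes with no evident counter. For this reason we need a second encoding.

\emph{Expressions} are built from parameters $c_1,\dots,c_n$ and arguments $y_1,\dots,y_m$ by $\wedge,\vee,\neg,\bot,\top$ and finitely many $m$-ary function symbols. We pad shorter argument lists with $\bot$. We abbreviate $(E\wedge E')\vee(\neg E\wedge E'')$ by
\[
\If E\Then E'\Else E''.
\]

\begin{definition}
A \emph{program} consists of one equation $F(y_1,\dots,y_m)=B_F$ for each function symbol $F$, where $B_F$ is an expression. One symbol is called $\Main$, and $B_\Main$ contains no $y_j$. Let $\mathbf S$ be an ortholattice and $\bar c\in S^n$. A \emph{solution} in $(\mathbf S,\bar c)$ is an interpretation of the function symbols by total functions $S^m\to S$ which satisfies the equations.
\end{definition}

A program can also be run in $(\mathbf S,\bar c)$, with calls by value. A conditional first evaluates its test, which must give $\top$ or $\bot$, and then evaluates only the selected branch. The \emph{depth} of a terminating call is one plus the greatest depth of the calls made by its body. Every solution agrees with the results of terminating calls.

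If $\V$ has no negation, we allow only $n=0$, and $\mathbf S\in\V$ refers to the lattice reduct.

\begin{lemma}\label{program}
For every program $P$ there are a finite set $\Phi_P$ of sequents, computable in polynomial time, variables $\Main^+,c_1^+,\dots,c_n^+$, and $n$-ary additive terms $t_0,t_1,\dots$, all independent of $\V$, such that:
\begin{enumerate}[(i)]
\item $\Phi_P\vdash\Main^+\Rightarrow t_k(c_1^+,\dots,c_n^+)$ for all $k$;
\item if the call of $\Main$ in $(\mathbf S,\bar c)$ returns $\bot$ and has depth at most $k$, then $t_k(\bar c)=\bot$ in $\mathbf S$;
\item if $\mathbf S\in\V$ and $P$ has a solution in $(\mathbf S,\bar c)$ with $\Main\neq\bot$, then $\Phi_P\nvdash\Main^+\Rightarrow\bot$.
\end{enumerate}
\end{lemma}

\begin{proof}
Lemma~\ref{diamond} does not cover negation, so we represent a value $u$ by the pair $(u,\neg u)$. Take variables $c_i^\pm$, $y_j^\pm$ and $F^\pm$. Take a modality $\Diamond_E$ for each subexpression $E=F(E_1,\dots,E_m)$ of the bodies. We translate every expression into two formulas:
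\begin{gather*}
\top^+=\bot^-=\top,\qquad \bot^+=\top^-=\bot,\qquad(\neg E)^\pm=E^\mp,\\
(E\wedge E')^+=E^+\wedge E'^+,\qquad(E\wedge E')^-=E^-\vee E'^-,
\end{gather*}
dually for $\vee$, and $E^\pm=\Diamond_EF^\pm$ for $E=F(E_1,\dots,E_m)$. The set $\Phi_P$ consists of all sequents
\[
F^\pm\Rightarrow B_F^\pm,\qquad \Diamond_Ey_j^\pm\Rightarrow E_j^\pm,\qquad \Diamond_Ec_i^\pm\Rightarrow c_i^\pm,\qquad c_i^-\Rightarrow\neg c_i^+.
\]

Next we define lattice terms $F^\pm[k]$ and $E^\pm[k]$ in the variables $c_i^\pm,y_j^\pm$. Put $F^\pm[0]=\top$ and $F^\pm[k+1]=B_F^\pm[k]$. The terms $E^\pm[k]$ obey the same clauses as $E^\pm$, except for $E=F(E_1,\dots,E_m)$. In that case $E^\pm[k]$ arises from $F^\pm[k]$ by substituting $E_j^+[k]$ for $y_j^+$ and $E_j^-[k]$ for $y_j^-$. The term $\Main^+[k]$ contains no $y_j^\pm$. Let $t_k$ arise from it by substituting $\neg c_i^+$ for $c_i^-$.

(i) Consider a model of $\Phi_P$. Suppose that $F^\pm\leq F^\pm[k]$ for all $F$, which is trivial for $k=0$. Then $E^\pm\leq E^\pm[k]$ by induction on $E$. Indeed, for $E=F(E_1,\dots,E_m)$ we have $\Diamond_Ey_j^\pm\leq E_j^\pm\leq E_j^\pm[k]$ and $\Diamond_Ec_i^\pm\leq c_i^\pm$, so Lemma~\ref{diamond} gives
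\[
\Diamond_EF^\pm\leq\Diamond_EF^\pm[k]\leq E^\pm[k].
\]
The other cases follow by monotonicity. Thus $F^\pm\leq B_F^\pm\leq F^\pm[k+1]$. So $\Main^+\leq\Main^+[k]\leq t_k$ for all $k$, where the last step uses $c_i^-\leq\neg c_i^+$.

(ii) Give $(c_i^+,c_i^-)$ the value $(c_i,\neg c_i)$, and $(y_j^+,y_j^-)$ the value $(u_j,\neg u_j)$. We claim that if the call $F(\bar u)$ returns $v$ and has depth at most $k$, then $(F^+[k],F^-[k])$ has the value $(v,\neg v)$.

This is vacuous for $k=0$. Assume it for $k$. By induction on $E$, if $E$ evaluates to $v$ using only calls of depth at most $k$, then $(E^+[k],E^-[k])$ has the value $(v,\neg v)$. For calls this is the assumption, and for additive operations it follows from the De Morgan laws. For a conditional whose test gives $(\top,\bot)$, the value is
\[
\big((\top\wedge E'^+[k])\vee(\bot\wedge E''^+[k]),\ (\bot\vee E'^-[k])\wedge(\top\vee E''^-[k])\big)=\big(E'^+[k],E'^-[k]\big),
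\]
whatever the values for $E''$ are. A false test is symmetric. Taking $E=B_F$ proves the claim for $k+1$.

(iii) Define a frame over $\mathbf S$ with $W=S^m$. At $w$, let $c_i^+,y_j^+,F^+$ have the values $c_i,w_j,F(w)$, and let $c_i^-,y_j^-,F^-$ have the negations of these values. Let $\Diamond_E$ correspond to the map $w\mapsto(E_1(w),\dots,E_m(w))$. Then $E^+$ and $E^-$ have the values $E(w)$ and $\neg E(w)$ at $w$. So $\Phi_P$ holds and $\Main^+\Rightarrow\bot$ fails. Apply Lemma~\ref{frame}.
\end{proof}

\section{Orthomodular logics}\label{sec-oml}

In this section $\V$ is a variety of orthomodular lattices which is not locally finite. Fix $n\geq1$ such that its free algebra $\mathbf F$ on $n$ generators is infinite.

An element $a$ \emph{commutes} with $b$ if $a=(a\wedge b)\vee(a\wedge\neg b)$. We use three standard facts about orthomodular lattices \cite{kalmbach}. Commuting is symmetric. The elements commuting with a given element form a subalgebra. In a subdirectly irreducible algebra, only $\bot$ and $\top$ commute with all elements.

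Consider the term
\[
\delta(y)=\bigvee_{i=1}^n\big((y\vee c_i)\wedge(y\vee\neg c_i)\big)
\]
in the variables $y,c_1,\dots,c_n$. Clearly $y\leq\delta(y)$ and $\delta(\bot)=\bot$. We distinguish two cases, according to whether the iteration of $\delta$ stabilizes in $\V$. If it does not, it provides a counter. If it does, it provides an equality test for programs.

\begin{lemma}\label{unstable}
If $\V$ satisfies no identity $\delta^{N+1}(y)=\delta^N(y)$, then some member of $\V$ has a counter.
\end{lemma}

\begin{proof}
By compactness there is $\mathbf L\in\V$ with elements $\bar c$ and $d_0,d_1,\dots$ such that $d_0\neq d_1$ and $\delta(d_{k+1})=d_k$ for all $k$. Indeed, the conditions on $d_0,\dots,d_{N+1}$ are satisfied by $d_k=\delta^{N+1-k}(y)$, where $y,\bar c$ refute the $N$-th identity.

We have $d_0>d_1\geq d_2\geq\cdots$. Put $t=d_0\wedge\neg d_1$ and $f=\bot$. By orthomodularity $t\neq\bot$. Let $a_k=(d_k,\neg d_k)$. With the parameters $c_i$, $\neg c_i$ and $t$, define
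\begin{gather*}
\sigma(y,y')=\Big(\delta(y),\ \bigwedge_{i=1}^n\big((y'\wedge\neg c_i)\vee(y'\wedge c_i)\big)\Big),\\
\alpha(y,y')=t\wedge y',\qquad\beta(y,y')=t\wedge y.
\end{gather*}
Then (C1) follows from the De Morgan laws. Conditions (C2) and (C3) hold because $t\leq d_0$, and $t\leq\neg d_k$ for $k\geq1$.
\end{proof}

For the next three statements, assume that $\V$ satisfies $\delta^{N+1}(y)=\delta^N(y)$. Define
\[
\eta(u,v)=\delta^N\big((u\vee v)\wedge\neg(u\wedge v)\big).
\]
Then $\eta(u,u)=\bot$. Call a pair $(\mathbf S,\bar c)$ \emph{exact} if $\mathbf S\in\V$ is nontrivial and generated by $\bar c$, and $\eta(u,v)=\top$ for all $u\neq v$ in $S$.

\begin{lemma}\label{exact}
If $\mathbf S\in\V$ is subdirectly irreducible and generated by $\bar c\in S^n$, then $(\mathbf S,\bar c)$ is exact. Moreover, there is an infinite exact pair.
\end{lemma}

\begin{proof}
Let $u\neq v$ and $e=\eta(u,v)$. By orthomodularity $e\neq\bot$. Since $\delta(e)=e$, we have $e=(e\vee c_i)\wedge(e\vee\neg c_i)$ for all $i$. So $\neg e$ commutes with all generators, and hence with all elements. Therefore $e=\top$.

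The algebra $\mathbf F$ is a subdirect product of its subdirectly irreducible quotients. Being finitely generated, it has only finitely many congruences of each finite index. Since it is infinite, the sizes of these quotients have no finite bound. So for each $k$ there is an exact pair $(\mathbf S_k,\bar c)$ with at least $k$ elements.

The sets of values at $\bar c$ of terms of depth at most $l$ grow strictly with $l$ until they exhaust $S_k$. So they have at least $\min(k,l)$ elements. Hence, in a nonprincipal ultraproduct of these pairs, $\bar c$ generates an infinite subalgebra. It is exact, because the condition on $\eta$ is a universal sentence.
\end{proof}

We now enumerate an exact pair without repetitions. Let $o_1,\dots,o_{n+1}$ be the constant binary operations $c_1,\dots,c_n$ and the operation $\neg(u\wedge v)$. They are commutative, and the only nonempty subset of $S$ closed under them is $S$.

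Put $b_0=\bot$. Given $b_0,\dots,b_k$, consider the elements
\[
o_l(b_i,b_j),\qquad 0\leq j\leq i\leq k,\quad 1\leq l\leq n+1,
\]
in the lexicographic order of $(i,j,l)$. Let $b_{k+1}$ be the first of them which is not among $b_0,\dots,b_k$. If there is none, the sequence stops.

This sequence lists all of $S$. That is clear if it stops. Otherwise, note that the chosen triples are distinct and each triple has finitely many predecessors. So every triple precedes a chosen one, and its value is listed.

In programs we write $u\neq v$ for $\eta(u,v)$, and $u=v$ for $\neg\eta(u,v)$. Consider the equations:
\begin{align*}
\Next(z)={}&\Find(\bot,\bot,z),\\
\In(w,u,z)={}&\If w=u\Then\top\Else\If u=z\Then\bot\Else\In(w,\Next(u),z),\\
\Find(u,v,z)={}&\If\neg\In(o_1(u,v),\bot,z)\Then o_1(u,v)\Else\cdots\\
&\If\neg\In(o_{n+1}(u,v),\bot,z)\Then o_{n+1}(u,v)\Else\\
&\If v\neq u\Then\Find(u,\Next(v),z)\Else\\
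&\If u\neq z\Then\Find(\Next(u),\bot,z)\Else\bot,\\
\Prev(u,z)={}&\If\Next(u)=z\Then u\Else\Prev(\Next(u),z).
\end{align*}

\begin{lemma}\label{next}
In every exact pair, the call $\Next(b_k)$ returns $b_{k+1}$ if this element exists, and $\bot$ otherwise. The call $\Prev(\bot,b_{k+1})$ returns $b_k$. The depths of these calls are bounded by a function of $k$ which does not depend on the pair.
\end{lemma}

\begin{proof}
Assume the claim about $\Next(b_i)$ for all $i<k$. Then $\In(w,\bot,b_k)$ compares $w$ with $b_0,\dots,b_k$. The call $\Find(\bot,\bot,b_k)$ visits the pairs $(b_i,b_j)$ with $j\leq i\leq k$ in lexicographic order and returns the first new value, or $\bot$ if there is none. Both loops apply $\Next$ only to elements $b_i$ with $i<k$, and both make at most $(k+1)^2$ iterations. This proves the claim for $\Next(b_k)$, with a uniform bound on the depth. The claim for $\Prev$ follows.
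\end{proof}

\begin{proposition}\label{stable}
Under the assumptions above, the consequence relation of $\FNL(\V)$ is undecidable, and $\FNL(\V)$ lacks the SFMP.
\end{proposition}

\begin{proof}
We reduce from the halting problem for deterministic two-counter machines started with zero counters \cite{minsky}. Given such a machine, we extend the equations above by a symbol $R_q$ for each state $q$.

If $q$ increments the first counter and passes to $q'$, put
\[
R_q(u,v)=\If\Next(u)=\bot\Then\bot\Else R_{q'}(\Next(u),v).
\]
If $q$ passes to $q'$ when the first counter is zero, and otherwise decrements it and passes to $q''$, put
\[
R_q(u,v)=\If u=\bot\Then R_{q'}(u,v)\Else R_{q''}(\Prev(\bot,u),v).
\]
The second counter is treated symmetrically. For the halting state put $R_q(u,v)=\bot$. Let $\Main=R_{q_0}(\bot,\bot)$, where $q_0$ is the initial state, and call the resulting program $P$. We show that $\Phi_P\vdash\Main^+\Rightarrow\bot$ iff the machine halts.

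Suppose that it halts. In any exact pair the program follows the run, representing the number $k$ by $b_k$, until the machine halts or the enumeration runs out. In both cases $\Main$ returns $\bot$. By Lemma~\ref{next}, the depth of this call has a bound $K$ which is the same for all exact pairs. By Lemmas~\ref{exact} and \ref{program}(ii), $t_K(\bar c)=\bot$ in every subdirectly irreducible quotient of $\mathbf F$, and hence in $\mathbf F$. So $t_K=\bot$ is an identity of $\V$. By Lemma~\ref{program}(i), $\Phi_P\vdash\Main^+\Rightarrow\bot$.

Suppose that the machine does not halt. We construct a solution in an infinite exact pair. Interpret $\Next$ by the total function $b_k\mapsto b_{k+1}$. Then consider $\In$, $\Find$, $\Prev$ and the family of all $R_q$, in this order. Each is defined by a loop, that is, a tail recursion, whose tests and updates use only functions already interpreted. Let its value be the result of this loop, or $\top$ if the loop never ends. Then its equations hold. The equation for $\Next$ holds by the proof of Lemma~\ref{next}. The loop for $R_{q_0}(\bot,\bot)$ never ends, so $\Main=\top$. By Lemma~\ref{program}(iii), $\Phi_P\nvdash\Main^+\Rightarrow\bot$.

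Finally, let $\V'\supseteq\V$ be the variety of all orthomodular lattices satisfying $\delta^{N+1}(y)=\delta^N(y)$. The argument applies to $\V'$ with the same $\Phi_P$. If $\FNL(\V)$ had the SFMP, a machine would run forever iff $\Main^+\Rightarrow\bot$ failed in a model of $\Phi_P$ on a finite residuated $\V'$-algebra. This condition is recursively enumerable, since $\V'$ is finitely axiomatizable. That is impossible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
If the variety is locally finite, use Theorem~\ref{sfmp} and Corollaries~\ref{conservative} and~\ref{locfin}. If it is not, then either Lemma~\ref{unstable} and Theorem~\ref{counter} apply, or Proposition~\ref{stable} applies. In both cases decidability and the SFMP fail.
\end{proof}

\begin{corollary}\label{hilbert}
Let $\V_d$ be generated by the ortholattice of subspaces of $\mathbb C^d$, where $d\geq1$. The consequence relation of $\FNL(\V_d)$ is decidable if and only if $d\leq2$.
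\end{corollary}

\begin{proof}
For $d\leq2$, any $k$ subspaces generate at most $2k+2$ subspaces. So $\V_d$ is locally finite, and its equational theory is decidable \cite{dunn}. For $d\geq3$ we have $\V_3\subseteq\V_d$, and $\V_3$ contains the algebra of Example~\ref{plane}.
\end{proof}

\section{Lattices of width three}

\subsection{The herringbone}

Let $\overline\N=\N\cup\{\infty\}$. Let $s:\overline\N\to\overline\N$ fix $0$, $1$ and $\infty$, and subtract one from every other number. We define
\[
H=\{(x,y)\in\overline\N^2: x=0\text{ or }y=0\text{ or }s(y)\leq x\leq y\},
\]
with the coordinatewise order. This set is the union of three chains: the two axes and the chain $(1,1)<(1,2)<(2,2)<(2,3)<\dots<(\infty,\infty)$. The elements $(2,0),(1,1),(0,2)$ form an antichain, so the width is three.

For $x,y\geq1$, the least element of $H$ above $(x,y)$ is
\[
\gamma(x,y)=(\max(x,s(y)),\max(x,y)).
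\]
Let $\gamma$ be the identity on the axes. Then $\mathbf H$ is a bounded lattice. Its meets are coordinatewise minima, and its joins are coordinatewise maxima followed by $\gamma$. Applied to both coordinates, $s$ commutes with $\min$, $\max$ and $\gamma$, so it is an endomorphism of $\mathbf H$.

The elements with coordinates in $\{0,\dots,k,\infty\}$ form a sublattice. Hence finitely generated sublattices of $\mathbf H$ are finite. However, the polynomial
\[
\rho(u)=\big(((u\vee(1,1))\wedge(\infty,0))\vee(1,1)\big)\wedge(0,\infty)
\]
satisfies $\rho(0,y)=(0,s(y))$ for $y\geq1$. So the four-generated sublattices have unbounded sizes, and $\mathcal H$ is not locally finite.

\begin{lemma}\label{herring}
The variety $\mathcal H$ is separable. Each of its finite members is a homomorphic image of a finite sublattice of a finite power of $\mathbf H$.
\end{lemma}

\begin{proof}
Let $J=\{(1,0),(2,0),(0,1),(0,2)\}$. If $u\not\leq v$ in $\mathbf H$, then $j\leq s^k(u)$ and $j\not\leq s^k(v)$ for some $j\in J$ and some $k$. To see this, take a coordinate in which $u$ exceeds $v$, and apply $s$ until this coordinate of $v$ is at most $1$.

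For an $n$-ary lattice term $p$ put
\[
U_p=\{(j,\bar a)\in\Omega: j\leq p(\bar a)\},\qquad\text{where }\Omega=J\times H^n.
\]
Since $s$ is an endomorphism, $p\leq q$ is valid in $\mathcal H$ iff $U_p\subseteq U_q$.

Regard $\overline\N$ as the one-point compactification of $\N$, and give $J$ the discrete topology and the trivial order. The map $\gamma$ is continuous, so $H$ is closed in $\overline\N^2$ and its operations are continuous. Thus $\Omega$ is compact and each $U_p$ is a clopen upset.

Let $Z\subseteq\Omega$ be closed. Each element of $Z$ lies above a minimal element of $Z$, by well-foundedness. It also lies below a maximal one, since $Z$ contains the suprema of its nonempty chains. By Dickson's lemma for the well-order $\overline\N$, antichains in $\Omega$ are finite. So $Z$ has finitely many minimal and maximal elements.

Let $\mathbf D\in\mathcal H$ be generated by $\bar d\in D^n$, and let $b\in D$. Consider the closed sets
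\[
Z_+=\bigcap\{U_p:b\leq p(\bar d)\},\qquad Z_-=\Omega\setminus\bigcup\{U_p:p(\bar d)\leq b\}.
\]
The first family is directed downwards. By compactness, $Z_+\subseteq U_q$ iff $U_p\subseteq U_q$ for some $p$ with $b\leq p(\bar d)$, that is, iff $b\leq q(\bar d)$. The second family is directed upwards, and in the same way $U_q\cap Z_-=\emptyset$ iff $q(\bar d)\leq b$.

As $U_q$ is an upset, it suffices to check these two conditions on the minimal elements of $Z_+$ and the maximal elements of $Z_-$. Hence there is a finite $E\subseteq H^n$ such that the truth of $q(\bar d)=b$ depends only on the values of $q$ on $E$.

On the term algebra, let $\theta$ be the kernel of evaluation on $E$, and $\kappa$ the kernel of evaluation at $\bar d$. The quotient by $\theta$ is a finite sublattice of $\mathbf H^E$. The set $\{q:q(\bar d)=b\}$ is a union of classes of $\theta$ and of $\kappa$, and so of $\theta\vee\kappa$. Therefore the quotient by $\theta\vee\kappa$ is a finite image of $\mathbf D$ in which $b$ is isolated.

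If $\mathbf D$ is finite, take one set $E$ for all $b\in D$. Then $\theta\subseteq\kappa$, which gives the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{width}(i)]
The SFMP follows from Lemma~\ref{herring} and Theorem~\ref{sfmp}. By the same lemma, the finite members of $\mathcal H$ are recursively enumerable, and hence so is nonderivability. The lattice $\mathbf H$ is interpretable in Presburger arithmetic, so the axioms of $\FNL(\mathcal H)$ form a decidable set. Thus derivability is recursively enumerable too, and it is decidable.

For the lower bound we use \emph{truncated} runs of machines. In these, $\mathrm{dec}_i$ may also be executed on a zero counter, which then stays zero.

Schnoebelen \cite{schnoebelen} proves that reachability is not primitive recursive for lossy counter machines, whose counters may decrease spontaneously. By adding transitions, we may assume that the source and the target have zero counters. Reversing the transitions and exchanging $\mathrm{inc}$ with $\mathrm{dec}$ gives machines whose counters may increase spontaneously, as in \cite{demri}. Every truncated run is a run of this kind. Conversely, the transitions of such a run can be executed as a truncated run, with counter values that are never larger. So it is not primitive recursive to decide, for a given machine and state $q$, whether a truncated run leads from $(q,\bar0)$ to $(q_f,\bar0)$.

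We repeat the proof of Theorem~\ref{counter} for truncated runs, with $\mathbf L=\mathbf H$ and
\[
a_k=(0,k+1),\qquad\sigma=\rho,\qquad\alpha(u)=u,\qquad\beta(u)=\bot,\qquad t=(0,2),\qquad f=(0,1).
\]
We add the assumptions $\sigma(x_i)\Rightarrow x_i$ to $\Phi$. All conditions on a counter hold except $t\leq\beta(a_0)$. In addition, $\sigma(a_0)=a_0$.

In the first half of that proof, the only new case is a decrement with $k_i=0$. The new assumptions give $\Diamond_i^-\alpha(x_i)\leq\alpha(\sigma(x_i))\leq\alpha(x_i)$. Hence $\Diamond_i^-C_{\bar k}\leq C_{\bar k}$, as required. Here we keep $\beta$ as the constant $\bot$.

In the frame, let the map for $\Diamond_i^-$ fix $\bar k$ when $k_i=0$. Then (A1) is still clear. Both (A2) and the new assumptions hold, since $\sigma(a_0)=a_0$ and the $a_k$ increase. The condition $t\leq\beta(a_0)$ was used only for decrements that cannot be executed, and now there are none.

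So $\Phi\vdash r_q\Rightarrow C_{\bar0}$ iff a truncated run leads from $(q,\bar0)$ to $(q_f,\bar0)$. The reduction takes polynomial time.
\end{proof}

\subsection{Two herringbones}

The herringbone supplies only one of the two tests of a counter. Its order dual supplies the other, and a pentagon connects them.

Let $-\mathbf H$ be an order-dual copy of $\mathbf H$, with elements $-u$. Place it below $\mathbf H$, identifying $(0,0)$ with $-(0,0)$. Put $p=(0,2)$. We obtain $\mathbf H^*$ by adding two elements $f<t$. An old element $u$ lies above them if $p\leq u$, lies below them if $u\leq-p$, and is incomparable with them otherwise.

This is a lattice. The old elements form a sublattice, and for $e\in\{f,t\}$ and an old element $u$ we have
\begin{equation}\label{pentagon}
u\wedge e=u\wedge(-p)\ \text{ if }p\not\leq u,\qquad u\vee e=u\vee p\ \text{ if }u\not\leq-p.
\end{equation}
The elements of $H$ not above $p$ form two chains, namely the first axis and $(0,1)<(1,1)$. The same holds dually in $-H$. Every antichain of old elements lies in $H$ or in $-H$, so $\mathbf H^*$ has width three.

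\begin{proof}[Proof of Theorem~\ref{width}(ii)]
Let $\rho'$ be the polynomial of $-\mathbf H$ dual to $\rho$. Put
\begin{gather*}
a_k=\big((0,k+1),-(0,k+1)\big),\qquad\sigma(u,v)=(\rho(u),\rho'(v)),\\
\alpha(u,v)=u\wedge t,\qquad\beta(u,v)=v\vee f.
\end{gather*}
Then (C1) holds. For $k\geq1$ we have $\alpha(a_k)=t$ and $\beta(a_k)=f$. By \eqref{pentagon}, $\alpha(a_0)=-p\leq f$ and $\beta(a_0)=p\geq t$. So $\mathbf H^*$ has a counter, and Theorem~\ref{counter} applies.
\end{proof}

\begin{corollary}
Let $\mathcal W_k$ be generated by the bounded lattices of width at most $k$, where $k\geq1$. The consequence relation of $\FNL(\mathcal W_k)$ is decidable if and only if $k\leq2$.
\end{corollary}

\begin{proof}
By \cite{nelson}, every lattice of width at most two is a subdirect product of two-element lattices and pentagons. So $\mathcal W_1$ and $\mathcal W_2$ are generated by finite lattices, and Corollary~\ref{locfin} applies. For $k\geq3$ we have $\mathbf H^*\in\mathcal W_k$.
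\end{proof}

\section{The bounds of complexity for finitely generated varieties}

In this section $\V$ is generated by a finite algebra. The next two lemmas prove Theorem~\ref{exp}.

\begin{lemma}
The consequence relation of $\FNL(\V)$ is decidable in time $2^{O(n)}$.
\end{lemma}

\begin{proof}
Let the input be $\Phi$ and $G\Rightarrow C$, and let $T$ consist of $1$ and all subformulas of the input. Take a generator $[A]$ for each $A\in T$. An additive term in the generators denotes a formula, if we read $[A]$ as $A$. Let $\Theta_0$ contain $[A]\leq[B]$ for each $A\Rightarrow B$ in $\Phi$. Let it also contain $[A\wedge B]=[A]\wedge[B]$ for each $A\wedge B\in T$, and the analogous equations for the other additive operations and constants.

By J\'onsson's lemma, $\V$ has finitely many subdirectly irreducible members up to isomorphism, and they are finite. A \emph{point} is a map $v$ from the generators onto a generating set of one of them, denoted by $\mathbf K_v$. There are $2^{O(n)}$ points. For a set $X$ of points, identify $[A]$ with the vector $(v[A])_{v\in X}$. Let $\mathbf D_X$ be the subalgebra of $\prod_{v\in X}\mathbf K_v$ generated by these vectors.

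The algorithm keeps a set $X$ with the following invariant: $X$ consists of all points satisfying some set $\Theta\supseteq\Theta_0$ of inequalities derivable from $\Phi$. Initially $\Theta=\Theta_0$. By Birkhoff's theorem, $\mathbf D_X$ is the algebra presented by $\Theta$ in $\V$. So each element of $D_X$ denotes a formula, up to equivalence under $\Phi$, and $x\leq y$ implies $\Phi\vdash x\Rightarrow y$. We never store $\Theta$ or the whole of $D_X$. Each round has three steps.

\emph{Step 1.} For $v\in X$ and $k\in K_v$, let $j_{v,k}$ and $m_{v,k}$ be the least and the greatest element of $D_X$ with $v$-coordinate $k$. Their $w$-coordinates can be read off the subalgebra of $\mathbf K_v\times\mathbf K_w$ generated by the pairs $(v[A],w[A])$. Let $J$ and $M$ be the sets of all $j_{v,k}$ and of all $m_{v,k}$. Every $x\in D_X$ satisfies
\[
x=\bigvee_{v\in X}j_{v,x_v}=\bigwedge_{v\in X}m_{v,x_v}.
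\]

\emph{Step 2.} The \emph{initial triples} are
\[
([A],[B],[A\otimes B]),\quad([A],[A\backslash B],[B]),\quad([B/A],[A],[B]),\quad([1],j,j),\quad(j,[1],j),
\]
for formulas in $T$ and $j\in J$. We compute the least relation $R\subseteq J\times J\times M$ such that $R(j,j',m)$ holds in each of these cases:
\begin{enumerate}[(R1)]
\item $j\leq x$, $j'\leq y$ and $z\leq m$ for an initial triple $(x,y,z)$;
\item $j\leq\bigvee\{i:R(i,j',m)\}$, or $j'\leq\bigvee\{i:R(j,i,m)\}$, or $\bigwedge\{m':R(j,j',m')\}\leq m$.
\end{enumerate}
For $x,y,z\in D_X$ write $\hat R(x,y,z)$ if $R(j,j',m)$ holds for all $j\leq x$, $j'\leq y$ and $m\geq z$. Put $z_{jj'}=\bigwedge\{m:R(j,j',m)\}$. By (R2), $R(j,j',m)$ iff $z_{jj'}\leq m$. Hence
\[
\hat R(x,y,z)\quad\text{iff}\quad x\otimes'y\leq z,\qquad\text{where }x\otimes'y=\bigvee\{z_{jj'}:j\leq x,\ j'\leq y\}.
\]
In the same way, (R2) gives operations $\backslash'$ and $/'$ such that $\hat R(x,y,z)$ iff $y\leq x\backslash'z$ iff $x\leq z/'y$. So $\otimes'$ is residuated.

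\emph{Step 3.} For formulas in $T$ and $j\in J$ we test the inequalities
\begin{gather*}
[A\otimes B]\leq[A]\otimes'[B],\qquad[A]\backslash'[B]\leq[A\backslash B],\qquad[B]/'[A]\leq[B/A],\\
j\leq[1]\otimes'j,\qquad j\leq j\otimes'[1].
\end{gather*}
If one of them fails, we delete from $X$ all coordinates at which it fails, and start a new round.

This preserves the invariant. Indeed, $\otimes$ distributes over finite joins, so by induction $R(j,j',m)$ implies $\Phi\vdash j\otimes j'\Rightarrow m$. Thus $\hat R(x,y,z)$ implies $\Phi\vdash x\otimes y\Rightarrow z$, and all the tested inequalities are derivable from $\Phi$.

Suppose that all tests succeed. The converse inequalities hold by (R1). So $\mathbf D_X$, with the new operations, is a residuated $\V$-algebra with the unit $[1]$. The valuation $p\mapsto[p]$ sends each $A\in T$ to $[A]$ and makes $\Phi$ true. Together with the invariant, this shows that $\Phi\vdash G\Rightarrow C$ iff $[G]\leq[C]$ in $\mathbf D_X$.

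Every round except the last deletes a point. We have $|J|,|M|=O(|X|)$, and elements are vectors of length $|X|$. So a round takes time polynomial in $|X|+n$, and the total time is $2^{O(n)}$.
\end{proof}

\begin{lemma}
The consequence relation of $\FNL(\V)$ is \EXPTIME-hard. This holds for every nontrivial $\V$, whether finitely generated or not.
\end{lemma}

\begin{proof}
Every language in \EXPTIME{} is accepted by an alternating Turing machine working in polynomial space \cite{cks}. We may assume that all its computations halt and that each nonhalting configuration has two successors. For a given input, code the configurations by bit vectors $\bar y$ of polynomial length. Boolean expressions of polynomial size define the successors $\nu_1(\bar y),\nu_2(\bar y)$ and the properties of being halting, rejecting and universal. Consider the program without parameters
\begin{align*}
R(\bar y)={}&\If\mathrm{halt}(\bar y)\Then\mathrm{rej}(\bar y)\Else\\
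&\If\mathrm{univ}(\bar y)\Then R(\nu_1(\bar y))\vee R(\nu_2(\bar y))\Else R(\nu_1(\bar y))\wedge R(\nu_2(\bar y)),
\end{align*}
where $\Main$ applies $R$ to the initial configuration.

In the two-element algebra, the call of $\Main$ returns $\bot$ if the input is accepted, and $\top$ otherwise. A solution exists there, because the right-hand side is monotone in $R$. If the input is accepted, then by Lemma~\ref{program}(ii) some closed term $t_k$ equals $\bot$, so $\Phi_P\vdash\Main^+\Rightarrow\bot$ by part (i). Otherwise this sequent is not derivable, by part (iii).
\end{proof}

Our reductions use neither the divisions nor the constant $1$, and the models of Lemma~\ref{frame} are commutative. So all the lower bounds, including undecidability, remain true if we remove $1$ or add exchange. The reductions do use $\wedge$, whereas Chvalovsk\'y's theorem for FNL needs only $\otimes$ and $\vee$.

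For varieties of lattices without negation we have not obtained a full classification. Separability gives the SFMP, and a counter gives undecidability. We do not know whether every such variety falls under one of these two cases.

\begin{thebibliography}{99}

\bibitem{burris} S.~Burris and H.~P. Sankappanavar, \emph{A Course in Universal Algebra}, Springer, 1981.

\bibitem{buszko2005} W.~Buszkowski, Lambek calculus with nonlogical axioms, in \emph{Language and Grammar}, CSLI, 2005, 77--93.

\bibitem{buszko2011} W.~Buszkowski, Interpolation and FEP for logics of residuated algebras, \emph{Logic Journal of the IGPL} 19 (2011), 437--454.

\bibitem{bf} W.~Buszkowski and M.~Farulewski, Nonassociative Lambek calculus with additives and context-free languages, in \emph{Languages: From Formal to Natural}, LNCS 5533, 2009, 45--58.

\bibitem{cks} A.~K. Chandra, D.~C. Kozen and L.~J. Stockmeyer, Alternation, \emph{Journal of the ACM} 28 (1981), 114--133.

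\bibitem{chvalovsky} K.~Chvalovsk\'y, Undecidability of consequence relation in full non-associative Lambek calculus, \emph{Journal of Symbolic Logic} 80 (2015), 567--586.

\bibitem{demri} S.~Demri and R.~Lazi\'c, LTL with the freeze quantifier and register automata, \emph{ACM Transactions on Computational Logic} 10 (2009), article 16.

\bibitem{dunn} J.~M. Dunn, T.~J. Hagge, L.~S. Moss and Z.~Wang, Quantum logic as motivated by quantum computing, \emph{Journal of Symbolic Logic} 70 (2005), 353--359.

\bibitem{gehrke} M.~Gehrke, Generalized Kripke frames, \emph{Studia Logica} 84 (2006), 241--275.

\bibitem{hh} Z.~Hanikov\'a and R.~Hor\v{c}\'{\i}k, The finite embeddability property for residuated groupoids, \emph{Algebra Universalis} 72 (2014), 1--13.

\bibitem{hkt} D.~Harel, D.~Kozen and J.~Tiuryn, \emph{Dynamic Logic}, MIT Press, 2000.

\bibitem{kalmbach} G.~Kalmbach, \emph{Orthomodular Lattices}, Academic Press, 1983.

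\bibitem{lambek} J.~Lambek, On the calculus of syntactic types, in \emph{Structure of Language and Its Mathematical Aspects}, AMS, 1961, 166--178.

\bibitem{linma} Z.~Lin and M.~Ma, The computational complexity of decision problem in additive extensions of nonassociative Lambek calculus, arXiv:1403.3157.

\bibitem{lmss} P.~Lincoln, J.~Mitchell, A.~Scedrov and N.~Shankar, Decision problems for propositional linear logic, \emph{Annals of Pure and Applied Logic} 56 (1992), 239--311.

\bibitem{minsky} M.~Minsky, \emph{Computation: Finite and Infinite Machines}, Prentice-Hall, 1967.

\bibitem{nelson} O.~T. Nelson, Subdirect decompositions of lattices of width two, \emph{Pacific Journal of Mathematics} 24 (1968), 519--523.

\bibitem{placzek} P.~P\l{}aczek, Complexity of Nonassociative Lambek Calculus with classical logic, in \emph{Proceedings of NCL'24}, EPTCS; arXiv:2501.00493.

\bibitem{rrs} I.~Rival, W.~Ruckelshausen and B.~Sands, On the ubiquity of herringbones in finitely generated lattices, \emph{Proceedings of the AMS} 82 (1981), 335--340.

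\bibitem{schnoebelen} Ph.~Schnoebelen, Revisiting Ackermann-hardness for lossy counter machines and reset Petri nets, in \emph{MFCS 2010}, LNCS 6281, 616--628.

\bibitem{shkatov} D.~Shkatov and C.~J. Van Alten, Complexity of the universal theory of bounded residuated distributive lattice-ordered groupoids, \emph{Algebra Universalis} 80 (2019); arXiv:1910.05556.

\bibitem{oml} \emph{The free word problem for orthomodular lattices is undecidable}, preprint, arXiv:2612.25060, 2026.

\end{thebibliography}

\end{document}
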